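\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_P}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf A Short Proof of Data-Driven Frequency-Selective Output Regulation under Almost Periodic Exosignals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the frequency-selective output regulation theorem of Li, Liu, Wang, and Xie. In that theorem, a gain obtained from a feasible data-based semidefinite program is combined with an internal model of a neutrally stable linear exosystem. Along trajectories that stay in the certified operating set, the regulation error converges exponentially to an almost periodic signal with no component at the embedded frequencies. The energy of this signal is bounded in terms of its lowest remaining frequency, provided that frequency is positive. We obtain contraction by evaluating the matrix inequality at one vector, and we write down the steady state as an explicit infimum over the observed trajectory. Petersen's lemma, the theory of convergent systems, and the preliminary construction of a bounded entire solution are not needed. The argument applies directly to convex operating sets. With one further estimate it applies to any operating set if the plant state is bounded. An example shows that the theorem, originally stated for an arbitrary set, is false when both conditions are dropped.
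\end{abstract}

\section{Introduction}
Output regulation asks for a controller that removes the effect of an exosignal from a designated error. When the plant is nonlinear and known only through data, a realistic goal is to remove the components of the error at selected frequencies. A proof that this goal is met has three tasks: to derive stability from the data, to produce a steady state, and to read off its spectrum.

For the first task, Hu, De Persis, and Tesi derived semidefinite programs (SDPs) that enforce contraction~\cite{Hu25a}, and combined them with an internal model for periodic exosignals~\cite{Hu25b}. For the third, it is known that a bounded oscillator cancels the corresponding coefficient of its input; Bin, Astolfi, and Marconi treat arbitrary frequencies in~\cite[Sec.~IV-D]{Bin}. Li, Liu, Wang, and Xie~\cite[Theorem~1]{Li} recently proved a data-driven regulation theorem for almost periodic exosignals, which is the subject of this paper. Their proof uses three Schur complements and two applications of Petersen's lemma. It then imports a bounded entire solution and an input-to-state estimate from the theory of convergent systems~\cite{Pavlov}, and shows that this solution is almost periodic.

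The second task carries most of the difficulty, and it has a long history in stability theory~\cite{Deysach,Yoshizawa}. Recent treatments include~\cite{Gilmore} for Lur'e systems and~\cite{KK} for systems that contract on a compact convex set. The latter proceeds in three stages: existence of a bounded entire solution, its almost periodicity, and its attractivity.

This paper replaces those stages by one formula. Contraction bounds the difference between a trajectory and its own time shift. For each coordinate $y$ of the trajectory, this bound shows in a few lines that
\[
y^*(t)=\inf_{\tau\ge0}\big\{y(\tau)+c\,\ex^{-\kappa\tau}+c\,d(t-\tau)\big\}
\]
is almost periodic and exponentially close to $y$. For a convex operating set, $d(h)$ is simply the largest change of the exosignal under a shift by $h$. The formula is McShane's Lipschitz extension~\cite{McShane} with a decaying penalty added. We have not seen it used to construct a steady state.

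The contributions are the following.
\begin{itemize}
\item For convex operating sets, \cite[Theorem~1]{Li} is proved without any external stability theorem. The only substantial outside results are the mean value and Parseval theorems for almost periodic functions, which \cite{Li} also uses.
\item For arbitrary operating sets, the theorem is proved for every trajectory in the set whose plant state is bounded.
\item An example shows that boundedness can fail on an unbounded nonconvex set, although \cite{Li} allows such sets. Since boundedness is one of the conclusions, our result covers every case in which the original statement is true.
\end{itemize}

Section~\ref{sec:pre} collects the background and states the problem. Section~\ref{sec:main} contains the theorem and its complete proof for convex sets. Section~\ref{sec:nonconvex} treats nonconvex sets, and Section~\ref{sec:concl} concludes.

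\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for vertical stacking, and $\star$ for blocks determined by symmetry. For $P\succ0$, let $\ip{a}{b}=a^\top P^{-1}b$ and $|a|_P=\ip{a}{a}^{1/2}$. In proofs, $c$ is a positive constant that may depend on the trajectory and may grow from line to line.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Almost Periodic Functions}
A subset of $\R$ is \emph{relatively dense} if it meets every interval of some fixed length. A continuous function $y$ on $\R$ is \emph{almost periodic} if, for each $\varepsilon>0$, its \emph{translation function}
\[
d_y(h):=\sup_{t\in\R}\|y(t+h)-y(t)\|
\]
is below $\varepsilon$ on a relatively dense set of shifts $h$. Trigonometric polynomials are almost periodic, and almost periodic functions are bounded~\cite[Ch.~I]{Cord}. It is immediate from the definition that an almost periodic function that tends to zero as $t\to\infty$ vanishes identically. We quote the following classical theorem.

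\begin{lemma}[{\cite[Theorems~1.12 and~1.18]{Cord}}]\label{lem:parseval}
Let $y$ be a scalar almost periodic function, and let $\mathcal M\{y\}:=\lim_{T\to\infty}\frac1T\int_0^Ty(t)\,dt$. The Fourier--Bohr coefficient $\hat y(\lambda):=\mathcal M\{y(t)\ex^{-i\lambda t}\}$ exists for every $\lambda\in\R$, and
$\sum_\lambda|\hat y(\lambda)|^2=\mathcal M\{|y|^2\}$.
\end{lemma}

The \emph{spectrum} of $y$ is the set where $\hat y\ne0$. We give a name to the properties of translation functions that will be used.

\begin{definition}
A \emph{gauge} is an even, subadditive function $d:\R\to[0,\infty)$ such that $d(h)\le\ell|h|$ for some constant $\ell$, and $\{h:d(h)<\varepsilon\}$ is relatively dense for each $\varepsilon>0$.
\end{definition}

The translation function of a Lipschitz almost periodic function is a gauge. Conversely, if $d_y\le c\,d$ for a gauge $d$, then $y$ is Lipschitz and almost periodic.

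\subsection{Problem Formulation}
The setting is that of~\cite{Li}. The plant and exosystem are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=AF(x)+Bu+Ev,\qquad \dot v=Sv,\\
e&=CF(x)+Hv,
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $e\in\R^p$. The dictionary $F(x)=\col(x,Q(x))$ is known and continuously differentiable. The matrices $A,B,C,E,H$ and the signal $v$ are unknown.

\begin{assumption}\label{as:S}
The known matrix $S$ is diagonalizable over $\mathbb C$, with eigenvalues $0,\pm i\sigma_1,\dots,\pm i\sigma_s$, where $\sigma_k>0$.
\end{assumption}

Thus $v(t)=LM(t)$, where $L$ is an unknown constant matrix and $M(t)$ stacks the functions $1$, $\cos\sigma_kt$, and $\sin\sigma_kt$. In particular, $d_v$ is a gauge.

\begin{problem}\label{prob}
For the controller of \cite{Li}, recalled below, show that trajectories staying in the operating set are bounded and approach an almost periodic steady state, that the steady-state error has no component at $0,\sigma_1,\dots,\sigma_s$, and that its energy obeys a spectral bound.
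\end{problem}

\section{Data-Driven Regulator Design and Analysis}\label{sec:main}

\subsection{Regulator Structure and Closed-loop System}
Let $\xi=\col(x,z)$ and $\mathcal F(\xi)=\col(\xi,Q(x))$. The controller is
\begin{equation}\label{eq:ctrl}
u=\K\mathcal F(\xi),\qquad \dot z=\Phi z+\Gamma e,\qquad z\in\R^{n_z}.
\end{equation}
For each $j=1,\dots,p$, the internal model $(\Phi,\Gamma)$ consists of an integrator and $s$ oscillators,
\begin{equation}\label{eq:im}
\dot z_{j0}=\gamma e_j,\qquad
\dot z_{jk}=\begin{bmatrix}0&\sigma_k\\-\sigma_k&0\end{bmatrix}z_{jk}+\bar G_ke_j,
\end{equation}
where $\gamma>0$ and $\bar G_k\in\R^2\setminus\{0\}$ for $k=1,\dots,s$. Together, the plant and the internal model have the form $\dot\xi=A_\xi\mathcal F(\xi)+B_\xi u+E_\xi v$ with constant matrices. The closed loop is therefore
\begin{equation}\label{eq:cl}
\dot\xi=f(\xi)+E_\xi v,\qquad f(\xi):=A_\K\mathcal F(\xi),
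\end{equation}
where $A_\K:=A_\xi+B_\xi\K$.

\subsection{Data-Driven Regulator Design}
An offline experiment provides $T$ samples of $u$, $\mathcal F(\xi)$, and $M$, and $T$ estimates of $\dot\xi$. These form the columns of $U_-$, $\Xi_-$, $M_-$, and $\Xi_+$, respectively, so that
\begin{equation}\label{eq:data}
\Xi_+=A_\xi\Xi_-+B_\xi U_-+E_\xi LM_-+D_-,
\end{equation}
where $D_-$ is the data error. The next assumption collects the hypotheses of \cite[Assumption~2 and Lemma~3]{Li}.

\begin{assumption}\label{as:sdp}
The error satisfies $D_-D_-^\top\preceq\Theta\Theta^\top$ for a known $\Theta$. For a set $\X\subseteq\R^n$ and a matrix $R_Q$,
\begin{equation}\label{eq:jac}
\frac{\partial Q}{\partial x}(x)^\top\frac{\partial Q}{\partial x}(x)\preceq R_QR_Q^\top,\qquad x\in\X.
\end{equation}
With $\mathcal R:=\col(R_Q,0)$, there are $P\succ0$, $Y$, $\hat G$, and $\alpha,\mu>0$ such that
\begin{subequations}\label{eq:sdp}
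\begin{gather}
\Xi_-\begin{bmatrix}Y&\hat G\end{bmatrix}=\begin{bmatrix}P&0\\0&I\end{bmatrix},\quad
M_-\begin{bmatrix}Y&\hat G\end{bmatrix}=0,\label{eq:eqs}\\
\begin{bmatrix}
\Upsilon&\Xi_+\hat G&P\mathcal R&Y^\top\\
\star&-I&0&\hat G^\top\\
\star&\star&-I&0\\
\star&\star&\star&-\mu I
\end{bmatrix}\preceq0,\label{eq:lmi}
\end{gather}
\end{subequations}
where $\Upsilon=\Xi_+Y+(\Xi_+Y)^\top+\alpha I+\mu\Theta\Theta^\top$. The gain is $\K=U_-\begin{bmatrix}YP^{-1}&\hat G\end{bmatrix}$.
\end{assumption}

Contraction follows from a single evaluation of \eqref{eq:lmi}.

\begin{lemma}\label{lem:contr}
Let Assumption~\ref{as:sdp} hold and put $\kappa=\alpha/(2\|P\|)$. Whenever $\|b\|\le\|\mathcal R^\top a\|$,
\begin{equation}\label{eq:sector}
\ip{a}{A_\K\col(a,b)}\le-\kappa|a|_P^2.
\end{equation}
Consequently, $\ip{a}{\frac{\partial f}{\partial\xi}(\xi)a}\le-\kappa|a|_P^2$ for all $a$ and all $\xi\in\X\times\R^{n_z}$. If $\X$ is convex, then on $\X\times\R^{n_z}$,
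\begin{equation}\label{eq:mono}
\ip{\xi-\xi'}{f(\xi)-f(\xi')}\le-\kappa|\xi-\xi'|_P^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=P^{-1}a$ and $g=Yw+\hat Gb$. Then $\Xi_-g=\col(a,b)$, $M_-g=0$, and $U_-g=\K\col(a,b)$, so \eqref{eq:data} gives $(\Xi_+-D_-)g=A_\K\col(a,b)$. The quadratic form of \eqref{eq:lmi} at the vector $\col(w,b,\mathcal R^\top a,-D_-^\top w)$ is
\begin{multline*}
2w^\top(\Xi_+-D_-)g+\alpha\|w\|^2+\big(\|\mathcal R^\top a\|^2-\|b\|^2\big)\\
+\mu\big(\|\Theta^\top w\|^2-\|D_-^\top w\|^2\big)\le0.
\end{multline*}
Both differences of squares are nonnegative, and $\|w\|^2\ge|a|_P^2/\|P\|$. This proves \eqref{eq:sector}. By \eqref{eq:jac}, we may take $b=\frac{\partial Q}{\partial\xi}a$, which gives the Jacobian bound. Integrating it along the segment from $\xi'$ to $\xi$ gives \eqref{eq:mono}.
\end{proof}

We use these inequalities through an elementary comparison. If a $C^1$ function $\delta$ satisfies $\ip{\delta}{\dot\delta}\le-\kappa|\delta|_P^2+\nu|\delta|_P$ on $[0,t]$ for a constant $\nu\ge0$, then
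\begin{equation}\label{eq:comp}
|\delta(t)|_P\le\ex^{-\kappa t}|\delta(0)|_P+(1-\ex^{-\kappa t})\nu/\kappa.
\end{equation}
Indeed, $\frac{d}{dt}|\delta|_P\le-\kappa|\delta|_P+\nu$ wherever $\delta\ne0$. Integrate from the last zero of $\delta$, or from $0$ if there is none.

The next lemma compares a trajectory with its own time shift.

\begin{lemma}\label{lem:shift}
Let Assumptions~\ref{as:S} and~\ref{as:sdp} hold. Let $\xi$ be a forward maximal solution of \eqref{eq:cl} along which $x(t)\in\X$, and suppose that
\[
\text{\rm(a) $\X$ is convex,}\qquad\text{or}\qquad\text{\rm(b) $x(\cdot)$ is bounded.}
\]
Then $\xi$ is defined and bounded on $[0,\infty)$, and there are $c,\kappa_0>0$ and a gauge $d$ with $d_v\le c\,d$ such that
\begin{equation}\label{eq:shift}
\|\xi(t+h)-\xi(t)\|\le c\big(\ex^{-\kappa_0t}+d(h)\big),\qquad t,h\ge0.
\end{equation}
In case {\rm(a)}, one can take $d=d_v$ and $\kappa_0=\kappa$.
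\end{lemma}

\begin{proof}[Proof in case {\rm(a)}]
By \eqref{eq:mono}, estimate \eqref{eq:comp} applies to $\delta=\xi-\xi(0)$ with $\nu=\sup_t|f(\xi(0))+E_\xi v(t)|_P$. Hence $\xi$ is bounded and exists for all $t\ge0$. It also applies to $\delta=\xi(\cdot+h)-\xi$ with $\nu=c\,d_v(h)$. Since $\delta(0)$ is then bounded uniformly in $h$, this gives \eqref{eq:shift}.
\end{proof}

Case (b) is needed only for nonconvex sets and is proved in Section~\ref{sec:bounded}.

\subsection{Stability and Regulation Analysis}
The following lemma turns \eqref{eq:shift} into a steady state. It involves no differential equation.

\begin{lemma}\label{lem:env}
Let $d$ be a gauge, let $c,\kappa_0>0$, and let $y:[0,\infty)\to\R$ be bounded with $|y(t+h)-y(t)|\le c(\ex^{-\kappa_0t}+d(h))$ for $t,h\ge0$. Define, for $t\in\R$,
\begin{equation}\label{eq:env}
y^*(t):=\inf_{\tau\ge0}\big\{y(\tau)+c\,\ex^{-\kappa_0\tau}+c\,d(t-\tau)\big\}.
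\end{equation}
Then $d_{y^*}\le c\,d$, and $|y(t)-y^*(t)|\le c\,\ex^{-\kappa_0t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
The infimum is finite because $y$ is bounded. Since $d$ is even and subadditive, replacing $t$ by $t+h$ changes each term in \eqref{eq:env} by at most $c\,d(h)$. The same then holds for the infimum, so $d_{y^*}\le c\,d$.

Let $t\ge0$. The choice $\tau=t$ gives $y^*(t)\le y(t)+c\,\ex^{-\kappa_0t}$. For every $\tau\ge0$, whichever of $t$ and $\tau$ is smaller, the hypothesis gives
\[
y(t)-c\,\ex^{-\kappa_0t}\le y(\tau)+c\,\ex^{-\kappa_0\tau}+c\,d(t-\tau).
\]
Taking the infimum yields $y(t)-c\,\ex^{-\kappa_0t}\le y^*(t)$.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:S} and~\ref{as:sdp} hold. Consider a trajectory of \eqref{eq:cl} that remains in $\X\times\R^{n_z}$, and suppose that $\X$ is convex or that $x(\cdot)$ is bounded. Then:
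\begin{enumerate}
\item[i)] The trajectory is bounded on $[0,\infty)$, and $\xi$ and $e$ converge exponentially to bounded, Lipschitz, almost periodic signals $\xi^*$ and $e^*$. If $\X$ is convex, all such trajectories driven by the same $v$ have the same limits.
\item[ii)] For $j=1,\dots,p$ and $k=1,\dots,s$,
\[
\hat e_j^*(0)=\hat e_j^*(\sigma_k)=0.
\]
\item[iii)] If $\bar e_j>0$ is any Lipschitz constant of $e_j^*$, then
\begin{equation}\label{eq:weighted}
\sum_\lambda\lambda^2|\hat e_j^*(\lambda)|^2\le\bar e_j^2.
\end{equation}
In particular, if every frequency in the spectrum of $e_j^*$ outside $\{0,\sigma_1,\dots,\sigma_s\}$ has magnitude at least $\underline\lambda>0$, then
\begin{equation}\label{eq:energy}
\lim_{T\to\infty}\frac1T\int_0^T|e_j^*(t)|^2\,dt\le\frac{\bar e_j^2}{\underline\lambda^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i)} By Lemma~\ref{lem:shift}, Lemma~\ref{lem:env} applies to each coordinate of $\xi$. This gives $\xi^*=\col(x^*,z^*)$ with $d_{\xi^*}\le c\,d$ and $\|\xi(t)-\xi^*(t)\|\le c\,\ex^{-\kappa_0t}$. Put $e^*=CF(x^*)+Hv$. Since $F$ is Lipschitz on bounded sets and $d_v\le c\,d$, the same two bounds hold for $e^*$ and $e-e^*$. Hence $\xi^*$ and $e^*$ are Lipschitz and almost periodic, and so bounded. If $\X$ is convex, \eqref{eq:mono} shows that any two of the trajectories approach each other. The difference of their limits is almost periodic and tends to zero, so it vanishes.

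\emph{ii)} Let $\lambda\in\{0,\sigma_1,\dots,\sigma_s\}$. Put $\zeta=z_{j0}$ if $\lambda=0$, and $\zeta=\begin{bmatrix}1&-i\end{bmatrix}z_{jk}$ if $\lambda=\sigma_k$. By \eqref{eq:im}, $\dot\zeta=i\lambda\zeta+\beta e_j$ for a constant $\beta\ne0$. Therefore
\[
\beta\int_0^Te_j(t)\ex^{-i\lambda t}\,dt=\zeta(T)\ex^{-i\lambda T}-\zeta(0).
\]
The right side is bounded in $T$, and $e_j-e_j^*$ is integrable on $[0,\infty)$. Dividing by $T$ and letting $T\to\infty$ gives $\hat e_j^*(\lambda)=0$.

\emph{iii)} The difference quotient $(e_j^*(\cdot+h)-e_j^*)/h$ is almost periodic and bounded by $\bar e_j$. By Lemma~\ref{lem:parseval},
\[
\sum_\lambda\Big|\frac{\ex^{i\lambda h}-1}{h}\Big|^2|\hat e_j^*(\lambda)|^2\le\bar e_j^2.
\]
Letting $h\to0$ in each finite partial sum gives \eqref{eq:weighted}. By ii), all nonzero terms of \eqref{eq:weighted} have $|\lambda|\ge\underline\lambda$, so Lemma~\ref{lem:parseval} gives \eqref{eq:energy}.
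\end{proof}

\begin{remark}
The proof never uses that $\xi^*$ solves \eqref{eq:cl}, but this follows at once. For fixed $h$, the function
\[
t\mapsto\xi^*(t+h)-\xi^*(t)-\int_t^{t+h}\big(f(\xi^*)+E_\xi v\big)\,d\tau
\]
has translation function at most $c\,d$ and tends to zero, so it vanishes. Thus $\xi^*$ is a bounded entire solution and $e^*$ is $C^1$. The constant used in \cite{Li}, an upper bound on $|\dot e_j^*|$, is therefore an admissible $\bar e_j$, and \eqref{eq:energy} is the bound of \cite{Li} with the same constant. The positivity of $\underline\lambda$ is also assumed there. Inequality \eqref{eq:weighted} does not need it.
\end{remark}

\begin{remark}
The proof relates to earlier work as follows.
\begin{itemize}
\item[i)] \emph{Contraction.} The SDP is that of \cite{Li}, which builds on \cite{Hu25a,Hu25b}. Evaluating a matrix inequality on a chosen vector is a standard device; see \cite[Sec.~III-C]{Hu25a} for the noise-free case. Here one vector handles the noise and the nonlinearity together.
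\item[ii)] \emph{Steady state.} Comparison with a time shift is classical and is also used in \cite{Li,KK}. There it is applied to an entire solution that must first be shown to exist. We apply it to the given trajectory. It is also classical, going back to Fr\'echet~\cite{Frechet}, that a function which nearly repeats itself for large times has an almost periodic limit. Lemma~\ref{lem:env} supplies that limit and the exponential rate together, with no subsequence or fixed-point argument.
\item[iii)] \emph{Spectrum.} Parts ii) and iii) use the same oscillator identity and Parseval argument as \cite[Lemma~5]{Li}. We apply them to the actual trajectory and to difference quotients, so no differential equation for $z^*$ and no almost periodicity of $\dot e^*$ are required.
\end{itemize}
\end{remark}

\section{Nonconvex Operating Sets}\label{sec:nonconvex}
The statement in \cite{Li} puts no condition on $\X$. Its proof invokes a theorem on convergent systems whose hypothesis is contraction on the whole state space. This section determines what remains true for an arbitrary $\X$.

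\subsection{Bounded Trajectories}\label{sec:bounded}
Only Lemma~\ref{lem:shift} remains to be proved. The gauge must now be built from the trajectory. The argument is a quantitative form of the classical principle that bounded, uniformly stable motions are asymptotically almost periodic; see \cite{Deysach,Yoshizawa}.

\begin{proof}[Proof of Lemma~\ref{lem:shift} in case {\rm(b)}]
The signal $\dot\xi-A_\K\col(\xi,0)$ is linear in $Q(x)$ and $v$, so it is bounded. By \eqref{eq:sector} with $b=0$ and \eqref{eq:comp}, $\xi$ is bounded and exists on $[0,\infty)$. Then $\dot\xi$ is bounded as well.

Put $\kappa_0=\kappa/2$. By Lemma~\ref{lem:contr} and the uniform continuity of $\partial f/\partial\xi$ on bounded sets, there is $\rho>0$ such that
\[
\ip{a}{f(\xi(t)+a)-f(\xi(t))}\le-\kappa_0|a|_P^2
\]
for $t\ge0$ and $|a|_P\le2\rho$. Choose $c_1>0$ with $|E_\xi w|_P\le\kappa_0c_1\|w\|$ for all $w$, and define a pseudometric on $[0,\infty)$ by
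\[
\Delta(t,\tau)=\max\big\{|\xi(t)-\xi(\tau)|_P,\ c_1d_v(t-\tau)\big\}.
\]
Suppose $\Delta(t,\tau)\le\rho$. Apply \eqref{eq:comp}, with rate $\kappa_0$, to $\delta(\theta)=\xi(t+\theta)-\xi(\tau+\theta)$ for as long as $|\delta|_P\le2\rho$. It gives $|\delta|_P\le\Delta(t,\tau)\le\rho$, so the level $2\rho$ is never reached. Hence, for all $\theta\ge0$,
\begin{subequations}
\begin{gather}
\Delta(t+\theta,\tau+\theta)\le\Delta(t,\tau),\label{eq:nonexp}\\
|\xi(t+\theta)-\xi(\tau+\theta)|_P\le\rho\,\ex^{-\kappa_0\theta}+c_1d_v(t-\tau).\label{eq:local}
\end{gather}
\end{subequations}
Since $\ex^{S\theta}$ is bounded on $\R$, we have $d_v(t-\tau)\le c\|v(t)-v(\tau)\|$. As $(\xi,v)$ is bounded, $[0,\infty)$ has a finite $\varepsilon$-net for $\Delta$ for every $\varepsilon>0$.

Now define $d(h)=\limsup_{t\to\infty}\Delta(t+h,t)$ for $h\in\R$. This function is even and subadditive, and $c_1d_v(h)\le d(h)\le c|h|$. By \eqref{eq:nonexp}, $d(t-\tau)\le\Delta(t,\tau)$ whenever $\Delta(t,\tau)\le\rho$. For $\varepsilon\le\rho$, take a finite $\varepsilon$-net, contained in $[0,l]$, say. For each $t\ge0$ some $\tau\in[0,l]$ satisfies $d(t-\tau)<\varepsilon$. So $\{d<\varepsilon\}$ meets $[t-l,t]$, and by evenness it meets every interval of length $l$. Thus $d$ is a gauge.

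Finally, take a finite $\rho/4$-net $N$, and choose $t_0$ such that $\Delta(t_0+\tau,t_0)\le d(\tau)+\rho/4$ for all $\tau\in N$. Let $h\ge0$ satisfy $d(h)\le\rho/4$, and pick $\tau\in N$ with $\Delta(h,\tau)<\rho/4$. Then $d(\tau)\le d(h)+d(\tau-h)\le\rho/2$, and by \eqref{eq:nonexp},
\[
\Delta(t_0+h,t_0)\le\Delta(h,\tau)+\Delta(t_0+\tau,t_0)\le\rho.
\]
Hence \eqref{eq:local} gives \eqref{eq:shift} for $t\ge t_0$. If instead $t<t_0$ or $d(h)>\rho/4$, then $\ex^{-\kappa_0t}+d(h)$ is bounded away from zero, and \eqref{eq:shift} follows from the boundedness of $\xi$ after enlarging $c$.
\end{proof}

\subsection{An Unbounded Trajectory}
We show that Theorem~\ref{thm} fails if neither of its two alternative conditions is assumed. Take $n=m=4$, $p=s=\sigma_1=1$, $\Gamma=\col(1,0,1)$, and $v=\col(1,\sin t,\cos t)$. Let the plant be $\dot x=u+Ev$, $e=x_4$, with
\[
Ev=\col(0,\ \cos t-\sin t,\ \cos t+\sin t,\ 0).
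\]
For $\varepsilon>0$, define
\begin{align*}
Q(x)&=\varepsilon+x_1+\varepsilon\Big(x_3\cos\frac{x_1}{\varepsilon}-x_2\sin\frac{x_1}{\varepsilon}\Big),\\
\X&=\{\col(\varepsilon t,\cos t,\sin t,0):t\ge0\}.
\end{align*}
On this helix, $Q=\varepsilon+\varepsilon t$ and $\partial Q/\partial x=(0,-\varepsilon\sin t,\varepsilon\cos t,0)$. Thus \eqref{eq:jac} holds with $R_Q=\varepsilon I$. Let $\K$ be the gain of the feedback
\[
u=-x+\col\big(Q(x),0,0,-\Gamma^\top z\big).
\]
Substitution shows that $x(t)=\col(\varepsilon t,\cos t,\sin t,0)$, $z(t)=0$ solves the closed loop. This trajectory stays in $\X\times\R^3$ and is unbounded.

It remains to verify Assumption~\ref{as:sdp}. We have $A_\K=\begin{bmatrix}A_0&b_0\end{bmatrix}$, where $b_0$ is the first unit vector and $A_0$ does not depend on $\varepsilon$. Along $\dot\xi=A_0\xi$, $\frac{d}{dt}\|\xi\|^2=-2\|x\|^2$. Moreover, $x\equiv0$ forces $\Gamma^\top z\equiv0$ and hence $z\equiv0$. So $A_0$ is Hurwitz by LaSalle's principle. Let $P\succ0$ solve $A_0P+PA_0^\top=-3I$, and fix $\varepsilon<1/\|P\|$.

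The open-loop system for $\xi$ is linear and controllable, so an experiment can realize any values of $(u,\xi)$ at distinct sampling times. The entries of $\col(u,\xi,Q(x),M(t))$ are linearly independent functions of $(u,\xi,t)$. We can therefore choose samples that make $W=\col(U_-,\Xi_-,M_-)$ square and invertible. Take exact derivative data, so that $D_-=0$ and $\Theta=0$, and define $Y$ and $\hat G$ by
\[
\begin{bmatrix}YP^{-1}&\hat G\end{bmatrix}=W^{-1}\col(\K,I,0).
\]
Then \eqref{eq:eqs} and the formula for $\K$ hold, and \eqref{eq:data} gives $\Xi_+Y=A_0P$ and $\Xi_+\hat G=b_0$. With $\alpha=1$, the leading three-by-three block matrix in \eqref{eq:lmi} is negative definite, since its Schur complement satisfies
\[
-2I+b_0b_0^\top+P\mathcal R\mathcal R^\top P\preceq(\varepsilon^2\|P\|^2-1)I\prec0.
\]
Hence \eqref{eq:lmi} holds for large $\mu$. All hypotheses of \cite[Theorem~1]{Li}, read literally, are met, and its boundedness conclusion fails.

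\section{Conclusion}\label{sec:concl}
On a convex operating set, the regulation theorem of \cite{Li} follows from one evaluation of the SDP constraint, one comparison of a trajectory with its time shift, and the formula \eqref{eq:env}, together with the usual Fourier--Bohr computation. On an arbitrary operating set, the same formula applies to every trajectory with bounded plant state, and that condition cannot be removed. As in \cite{Li}, the trajectory is assumed to remain in the operating set, and the unweighted energy bound needs a spectral gap at zero. Certifying these two conditions from data is left for future work.

\begin{thebibliography}{99}
\bibitem{Hu25a} Z.~Hu, C.~De~Persis, and P.~Tesi, ``Enforcing contraction via data,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~12, pp.~8076--8091, 2025; arXiv:2401.07819.
\bibitem{Hu25b} Z.~Hu, C.~De~Persis, and P.~Tesi, ``Data-driven harmonic output regulation of a class of nonlinear systems,'' \emph{Syst. Control Lett.}, vol.~200, art.~106079, 2025.
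\bibitem{Bin} M.~Bin, D.~Astolfi, and L.~Marconi, ``About robustness of control systems embedding an internal model,'' arXiv:2010.08794.
\bibitem{Li} Y.~Li, W.~Liu, G.~Wang, and L.~Xie, ``Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals,'' arXiv:2606.12955, 2026.
\bibitem{Pavlov} A.~Pavlov, N.~van~de~Wouw, and H.~Nijmeijer, ``Convergent systems: Analysis and synthesis,'' in \emph{Control and Observer Design for Nonlinear Finite and Infinite Dimensional Systems}. Springer, 2005, pp.~131--146.
\bibitem{Deysach} L.~G.~Deysach and G.~R.~Sell, ``On the existence of almost periodic motions,'' \emph{Michigan Math. J.}, vol.~12, pp.~87--95, 1965.
\bibitem{Yoshizawa} T.~Yoshizawa, \emph{Stability Theory and the Existence of Periodic Solutions and Almost Periodic Solutions}. Springer, 1975.
\bibitem{Gilmore} M.~E.~Gilmore, C.~Guiver, and H.~Logemann, ``Incremental input-to-state stability for Lur'e systems and asymptotic behaviour in the presence of Stepanov almost periodic forcing,'' \emph{J. Differential Equations}, vol.~300, pp.~692--733, 2021.
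\bibitem{KK} I.~Karafyllis and M.~Krstic, ``On the existence of almost periodic solutions with applications to global entrainment,'' arXiv:2607.10838, 2026.
\bibitem{McShane} E.~J.~McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
\bibitem{Cord} C.~Corduneanu, \emph{Almost Periodic Functions}, 2nd English ed. Chelsea, 1989.
\bibitem{Frechet} M.~Fr\'echet, ``Les fonctions asymptotiquement presque-p\'eriodiques,'' \emph{Revue Scientifique}, vol.~79, pp.~341--354, 1941.
\end{thebibliography}
\end{document}
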